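\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Continuous-Time Control from Discrete Decision Processes:\\ Sharp Error Rates without Smoothness or Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning usually treats a controlled diffusion by solving a Markov decision process (MDP) in its place. We determine the order of the resulting error in the optimal value when the data are only Lipschitz and the noise may be controlled and degenerate. We first prove that holding each action for a time $h$ loses $O(h^{1/2})$. This order is attained, and it improves the orders $1/6$ of Krylov and $1/4$ of Jakobsen, Picarelli and Reisinger. We then consider any MDP with increments of size $\delta$ whose first two moments are consistent with the diffusion. Its value is accurate to $O(\sqrt{\delta\log(1/\delta)})$, and to $O(\sqrt\delta)$ when its third moments are small. The order $\sqrt\delta$ is attained. For explicit monotone schemes, this closes the gap between the one-sided orders $1/5$ and $1/2$ of Barles and Jakobsen. The proofs combine a performance difference identity with a smoothing kernel for which the discretization remainder is absorbed by the discrete advantage.
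\end{abstract}

\section{Introduction}

Many systems controlled by reinforcement learning (RL) evolve according to stochastic differential equations, whereas most learning algorithms solve MDPs. Two approximations connect these settings. The agent holds its action fixed between decision times, and the transition law is often replaced by that of a simulator or a lattice model. Each approximation introduces a bias that additional samples do not remove.

This bias is easy to estimate when the value function is smooth. However, when the noise is degenerate, as in mechanical systems or portfolio problems, the value function is in general only Lipschitz. In this setting the best general bounds have been $h^{1/4}$ for actions held over intervals of length $h$ \cite{jpr}, and $\delta^{1/5}$ for monotone lattice models with mesh $\delta$ \cite{bj05,bj07}. The true orders have been unknown since Krylov's first estimates \cite{k99,k00}.

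Our argument has a parallel in the analysis of continuous-time policy gradient by Hernandez, Qing, Zhou and Zhu \cite{hqzz}. They write a performance gap as an integral of an advantage rate. They then absorb the remainder caused by a finite \emph{learning} step into a term of favorable sign, which removes the residual that a separate estimate would leave. A similar absorption occurs below for a finite step in \emph{physical} time, a question they do not study. Here the signed term is the advantage of an optimal discrete value function, which is nonpositive for every action.

\subsection*{Our contribution}

We assume only bounded Lipschitz data, and our constants do not depend on the action space.

First, we construct a smooth function within $O(\sqrt h)$ of the discrete value whose continuous-time advantage is nonpositive. The construction rests on an exact identity: for a suitable kernel, the generator applied to a smoothed function is a \emph{positive} average of the one-step differences of that function.

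Second, we prove that holding actions loses at most $C\sqrt h$, and that this order is optimal. An accuracy $\epsilon$ therefore requires an MDP with horizon of order $\epsilon^{-2}$, in place of the previously guaranteed $\epsilon^{-4}$.

Third, we prove that two conditional moments determine the optimal value of an MDP with increments of size $\delta$ up to $C\sqrt{\delta\log(1/\delta)}$. The transition kernel need not be continuous in the state. For the usual lattice models the logarithm disappears and the bound is optimal, so a mesh of order $\epsilon^2$ suffices in place of $\epsilon^5$.

\subsection*{Related work}

\paragraph{Piecewise constant policies.} Krylov \cite{k99} obtained the order $1/6$ by perturbing the coefficients and mollifying the value function. We use variants of both devices. Jakobsen, Picarelli and Reisinger \cite{jpr} improved the order to $1/4$, which they describe as optimal in their setting. That exponent balances a smoothing error $\ve$ against a consistency error $h\ve^{-3}$. Theorem~\ref{thm:hold} shows that no problem with Lipschitz data attains it. The switching approximation of \cite{bj05,bj07} is related, but it lets the action change at arbitrary stopping times.

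\paragraph{Markov chain approximations.} Locally consistent chains are known to converge \cite{kd}. Rates for variable coefficients began with \cite{k99,k00}. For general monotone finite-difference schemes, Barles and Jakobsen \cite{bj05,bj07} proved the order $1/2$ in the mesh on one side and $1/5$ on the other. Two-sided bounds of order $1/2$ have required additional structure, such as fixed stencil directions whose diffusion weights have Lipschitz square roots \cite{k05}. Theorem~\ref{thm:chain} needs no such structure. Strong Gaussian approximation was previously applied to control problems in \cite{dolinsky}. Our coupling adapts to martingales the replacement argument of Zhai \cite{zhai} in the Wasserstein distance.

\paragraph{Time discretization in RL.} The sensitivity of $Q$-learning to the time step was examined in \cite{tallec}, and near-optimality of $Q$-learning for discretized diffusions was established in \cite{bk}. The errors of discretely sampled and of regularized policies are studied in \cite{joz,pzz}. The PhiBE approach \cite{zzz,hqzz,yao} builds a generator from the first two moments of observed increments, and a related expansion appears in \cite{bgh}. The error analyses in this last group rely on regularity; for instance, \cite{yao} assumes $C^3$ coefficients and uniformly elliptic, uncontrolled noise. Theorem~\ref{thm:chain} quantifies the information carried by these two moments without such assumptions.

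\section{Continuous-time control and its discretizations}\label{sec:setting}

Let the action space $\A$ be a Polish space and fix $T>0$. For a progressively measurable $\A$-valued control $(a_t)$, the state solves
\[
\rd X_t=b(t,X_t,a_t)\,\rd t+\sigma(t,X_t,a_t)\,\rd B_t,\qquad X_t\in\R^d,
\]
where $B$ is a Brownian motion. We set $\Sigma:=\sigma\sigma^\top$. The optimal value is
\[
V(t,x):=\sup_{(a_s)}\E\left[\int_t^T r(s,X_s,a_s)\,\rd s+g(X_T)\,\Big|\,X_t=x\right].
\]
Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $G$ is a standard Gaussian vector.

\begin{assumption}[Lipschitz data]\label{ass:data}
The maps $b,\sigma,r,g$ are Borel. There is $K\geq1$ such that every $\varphi\in\{b,\sigma,r,g\}$ satisfies
\[
|\varphi(t,x,a)|\leq K,\qquad |\varphi(t,x,a)-\varphi(t',x',a)|\leq K\bigl(|x-x'|+|t-t'|^{1/2}\bigr).
\]
\end{assumption}

This assumption is in force throughout. The letter $C$ denotes constants depending only on $d$, $K$ and $T$.

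\paragraph{Held actions.} For $h\in(0,1]$, let $N:=\lfloor T/h\rfloor$, $t_j:=jh$ for $j\leq N$, and $t_{N+1}:=T$. The MDP with decision interval $h$ has value $V_h$, given by $V_h(T,\cdot)=g$ and
\begin{equation}\label{eq:Vh}
V_h(t_j,x)=\sup_{a\in\A}\E\left[\int_{t_j}^{t_{j+1}}r(s,X_s,a)\,\rd s+V_h(t_{j+1},X_{t_{j+1}})\,\Big|\,X_{t_j}=x,\ a_s\equiv a\right].
\end{equation}
Its policies are admissible controls, so $V_h\leq V$.

\paragraph{Approximate transitions.} Let $\tau=T/M$ for an integer $M$. Consider an MDP on $\R^d$ with $M$ steps, Borel transition kernels, reward $\tau r(k\tau,y,a)$ at step $k$, and terminal reward $g$. Let $\xi$ denote its increment from state $y$ under action $a$ at time $t=k\tau$, and set
\[
\hat b(t,y,a):=\tau^{-1}\E[\xi],\qquad \hat\Sigma(t,y,a):=\tau^{-1}\E[\xi\xi^\top].
\]
These are the PhiBE coefficients of the MDP \cite{zzz,hqzz}.

\begin{assumption}[Two-moment consistency]\label{ass:chain}
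There is $\delta\in(0,1/2]$ such that $\tau\leq K\delta^2$ and, at every step, state and action,
\[
|\xi|\leq K\delta\ \text{ a.s.},\qquad |\hat b-b|\leq K\sqrt\delta,\qquad |\hat\Sigma-\Sigma|\leq K\delta .
\]
\end{assumption}

We denote the optimal value of this MDP by $V^\delta$. It is universally measurable and satisfies the Bellman recursion \cite{bs}. We sometimes impose the further condition
\begin{equation}\label{eq:third}
|\E[\xi^{\otimes3}]|\leq K\tau\delta^2 .
\end{equation}

\begin{remark}[Lattice models]
Suppose that the chain jumps by $\delta e$ with probability $\tau(c_e\delta^{-2}+b_e\delta^{-1})$, for $e$ in a finite symmetric set, and otherwise stays in place. Let the weights be bounded, nonnegative Borel functions of $(t,y,a)$ with $c_e=c_{-e}$, $\sum_ec_eee^\top=\Sigma$ and $\sum_eb_ee=b$. If $\tau=O(\delta^2)$, then Assumption~\ref{ass:chain} and \eqref{eq:third} hold for a suitable $K$. This covers the explicit upwind schemes of \cite{kd} and their analogues on wider stencils.
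\end{remark}

We use two matrix inequalities. For square-integrable random vectors $\xi,\xi'$ in $\R^d$ and positive semidefinite matrices $\Gamma,\Gamma'$,
\begin{equation}\label{eq:sqrt}
\bigl|(\E[\xi\xi^\top])^{1/2}-(\E[\xi'\xi'^\top])^{1/2}\bigr|^2\leq2\E|\xi-\xi'|^2,
\qquad
|\Gamma^{1/2}-\Gamma'^{1/2}|^2\leq\sqrt d\,|\Gamma-\Gamma'| .
\end{equation}
The first is the Araki--Yamagami inequality \cite{ay} for the operators $z\mapsto z\cdot\xi$ and $z\mapsto z\cdot\xi'$. The second follows from the Powers--St{\o}rmer inequality \cite{ps}. The first, applied to vectors $\sigma G$, shows that $\Sigma^{1/2}$ satisfies Assumption~\ref{ass:data} with constant $\sqrt2K$. The generator and $V_h$ depend on $\sigma$ only through $\Sigma$, and $V$ enters our proofs only through the generator and the inequality $V_h\leq V$. We may therefore enlarge $K$ and take $\sigma=\Sigma^{1/2}$.

\paragraph{Overview.} Section~\ref{sec:adv} constructs a smooth function with nonpositive advantage. Section~\ref{sec:conv} derives the two error bounds and shows that their orders are attained. Complete proofs are in the appendix.

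\section{Advantage function and smoothing}\label{sec:adv}

\subsection{Performance difference}

For $v\in\R^d$ and $S\in\R^{d\times d}$, let
\[
\G_{v,S}:=\partial_t+v\cdot\nabla+\tfrac12SS^\top:\nabla^2 .
\]
The advantage rate of a smooth function $U$ is
\[
A^U(t,x,a):=r(t,x,a)+[\G_{b(t,x,a),\sigma(t,x,a)}U](t,x).
\]
The next lemma is the finite-horizon, unregularized form of the identity in \cite{zty,hqzz}. It follows from It\^o's formula for $U(s,X_s)$.

\begin{lemma}[Performance difference]\label{lem:pd}
Let $U\in C^{1,2}$ have bounded derivatives. For every control and $X_t=x$,
\[
\E\left[\int_t^Tr(s,X_s,a_s)\,\rd s+g(X_T)\right]-U(t,x)
=\E\left[\int_t^TA^U(s,X_s,a_s)\,\rd s+g(X_T)-U(T,X_T)\right].
\]
In particular, $A^U\leq0$ and $U(T,\cdot)\geq g$ imply $V\leq U$.
\end{lemma}

\subsection{Absorbing the discretization remainder}

Fix $h\in(0,1]$ and write $\ve:=\sqrt h$. The one-step operator associated with the constant coefficients $(v,S)$ is
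\[
P_{v,S}f(t,x):=\E f(t+h,\,x+hv+\sqrt h\,SG).
\]
Let $k$ be a positive probability density on $\R$ such that, for some absolute constant $R$,
\begin{equation}\label{eq:k}
|k^{(m)}|\leq R^mk\quad\text{for all }m\geq1,\qquad k(z)\leq C(1+|z|)^{-4}.
\end{equation}
Such a density is constructed in Lemma~\ref{lem:k}. With $k_l(z):=k(z/l)/l$ and $\Lambda\geq1$, define
\[
\phi(x):=\prod_{i=1}^dk_{\Lambda\ve}(x_i),\qquad \Phi(t,x):=k_{\Lambda^2h}(t)\,\phi(x).
\]

\begin{lemma}[Absorption]\label{lem:absorb}
There is $\Lambda=\Lambda(d,K)$ with the following property. Whenever $|v|,|S|\leq2K$, there is a probability density $\Phi_{v,S}\leq\frac43\Phi$ on $\R\times\R^d$ such that, for every bounded Borel function $f$,
\begin{equation}\label{eq:absorb}
\G_{v,S}(\Phi*f)=\Phi_{v,S}*\frac{P_{v,S}f-f}{h}.
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
Since $P_{v,S}=e^{h\G_{v,S}}$, we take $\Phi_{v,S}=\Psi(h\G_{v,S})\Phi$ with $\Psi(z)=z/(e^z-1)$. By \eqref{eq:k}, the higher-order terms of this series add up to at most $\Phi/3$ at every point. Hence $\Phi_{v,S}$ is positive.
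\end{proof}

We fix this $\Lambda$ from now on. Because $\Phi_{v,S}$ is positive, a one-sided bound on $P_{v,S}f-f$ passes to $\G_{v,S}(\Phi*f)$ with no consistency error.

\subsection{A smooth function with nonpositive advantage}

Identity \eqref{eq:absorb} requires a discrete inequality for the same $(v,S)$ at all points. To obtain one, we let the controller choose any drift and volatility, at a cost proportional to
\[
p(t,x,a;v,S):=|v-b(t,x,a)|^2+|S-\sigma(t,x,a)|^2 .
\]
Define $u_N:=g$ and, for $j<N$,
\begin{equation}\label{eq:u}
u_j(x):=\sup_{a,v,S}\left\{h\,r(t_j,x,a)-\frac h\ve\,p(t_j,x,a;v,S)+\E u_{j+1}(x+hv+\sqrt h\,SG)\right\}.
\end{equation}
By induction, $|u_j|\leq K(1+T)$ and $u_j$ is lower semicontinuous.

\begin{proposition}[Smooth upper value]\label{prop:U}
There is a smooth function $U$ on $[0,T]\times\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] For all $(t,x,a)$ and all $|v|,|S|\leq2K$,
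\[
r(t,x,a)+\G_{v,S}U(t,x)\leq\frac2\ve\,p(t,x,a;v,S).
\]
In particular, $A^U\leq0$.
\item[(ii)] $U(T,\cdot)\geq g$, and $|U(t_j,\cdot)-u_j|\leq C\ve$ for $0\leq j\leq N$.
\item[(iii)] $|\partial_t^i\nabla^mU|\leq C\ve^{1-2i-m}$ whenever $1\leq2i+m\leq4$.
\end{enumerate}
\end{proposition}

\section{A convergence analysis}\label{sec:conv}

\subsection{Convergence for held actions}

\begin{theorem}[Sharp order for held actions]\label{thm:hold}
Under Assumption~\ref{ass:data}, for all $h\in(0,1]$, $0\leq j\leq N$ and $x\in\R^d$,
\[
0\leq V(t_j,x)-V_h(t_j,x)\leq C\sqrt h .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:pd} and Proposition~\ref{prop:U} give $V\leq u+C\ve$. A perturbation of the coefficients with $L^2$ size $\theta$ gains at most $C\theta$ and costs $\theta^2/\ve$, so it is worth $O(\ve)$. The strong error of the Euler scheme is also $O(\ve)$. Thus $u\leq V_h+C\ve$.
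\end{proof}

\begin{remark}[The order is attained]
Take $d=1$, $b=0$, $\sigma=1$, $g=0$, $\A=[0,\pi]$ and $r(x,a)=-|\sin(x-a)|$. The control $a_t=X_t\bmod\pi$ shows that $V=0$. Since $|\sin(\theta+w)|+|\sin(\theta-w)|\geq|\sin2w|$, we have
\[
\E|\sin(\theta+B_s)|\geq\tfrac12\E|\sin2B_s|\geq c\sqrt s\qquad\text{for all }\theta\in\R,\ s\leq1,
\]
with an absolute constant $c>0$. Every full interval therefore costs at least $\frac23ch^{3/2}$, and $V(0,x)-V_h(0,x)\geq\frac13cT\sqrt h$ for $h\leq\min(1,T)$.
\end{remark}

\subsection{Convergence for MDPs with two consistent moments}

\begin{theorem}[Two moments determine the value]\label{thm:chain}
Under Assumptions~\ref{ass:data} and \ref{ass:chain}, for every $x\in\R^d$,
\[
-C\sqrt\delta\leq V(0,x)-V^\delta(0,x)\leq C\sqrt{\delta\log(1/\delta)} .
\]
If \eqref{eq:third} also holds, then $|V(0,x)-V^\delta(0,x)|\leq C\sqrt\delta$.
\end{theorem}

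\begin{proof}[Proof sketch]
For the left inequality, take $h=\delta$ and smooth $U$ once more. All spatial Taylor terms beyond the second order then become a perturbation of the volatility of size $\delta/\ve=\ve$, which Proposition~\ref{prop:U}(i) absorbs.

For the right inequality, Theorem~\ref{thm:hold} allows actions to be held over blocks of length $h$. Over one block, the chain can be coupled to a Gaussian step with $L^2$ error $O(h+\delta\log(1/\delta))$. The errors of different blocks are nearly centered and add in squares. The total is $O(\sqrt h+\delta\log(1/\delta)/\sqrt h)$, and we optimize over $h$.
\end{proof}

\begin{remark}[The order is attained]\label{rem:upwind}
The classical upwind example applies. Take a single action, $d=1$, $T=1$, $b=1$, $\sigma=0$, $r=0$ and $g(x)=\pm\min(|x-1|,1)$, so that $V(0,0)=0$. Let $\tau=\delta^2$, and let $\xi=\delta$ with probability $\delta$ and $\xi=0$ otherwise. Assumption~\ref{ass:chain} and \eqref{eq:third} hold. The terminal state is $\delta$ times a binomial variable with parameters $(\delta^{-2},\delta)$. By the central limit theorem and uniform integrability, $V^\delta(0,0)\sim\pm\sqrt{2\delta/\pi}$.
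\end{remark}

\begin{remark}[Central limit theorem with an adaptive adversary]\label{rem:clt}
Let $\A$ be a closed family of centered laws on a fixed ball of $\R^d$. An adversary chooses the law of each $\zeta_k$ from $\A$, knowing the past, to maximize $\E g(n^{-1/2}\sum_{k\leq n}\zeta_k)$ for a bounded Lipschitz $g$. Theorem~\ref{thm:chain} with $\delta=n^{-1/2}$ shows that this value is within $Cn^{-1/4}\sqrt{\log n}$ of its diffusion limit. For possibly degenerate covariances, the rate in \cite{k20} is $n^{-1/6}$ unless third moments vanish. That result does not require bounded variables.
\end{remark}

\section{Conclusion}

For Lipschitz control problems with arbitrary degeneracy, the worst-case cost of holding actions has order $\sqrt h$, and the worst-case error of explicit monotone lattice models has order $\sqrt\delta$. Some questions remain. We do not know whether the logarithm in Theorem~\ref{thm:chain} is necessary when \eqref{eq:third} fails. The example in Remark~\ref{rem:upwind} uses the tolerance in $\hat\Sigma$, so a better order is possible when the two moments match exactly, as in Remark~\ref{rem:clt}. Implicit schemes, whose increments are unbounded, and two-player games are not covered.

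\appendix
\section{Appendix}

\subsection{Auxiliary results}

The first lemma is a pointwise form of Bernstein's inequality for band-limited functions.

\begin{lemma}[The kernel]\label{lem:k}
There is a positive probability density $k$ on $\R$ satisfying \eqref{eq:k}.
\end{lemma}

\begin{proof}
Let $\psi$ be a Schwartz probability density with compactly supported Fourier transform, for example the normalized square of a real band-limited Schwartz function. Set $k:=\psi*q$ with $q(z):=\frac32(1+|z|)^{-4}$. The inequality $q(z-y)\leq(1+|y|)^4q(z)$ gives
\[
0<k\leq Cq,\qquad k(z-y)\leq(1+|y|)^4k(z).
\]
Let $\chi$ be a Schwartz function whose Fourier transform equals one on the support of $\hat\psi$. Then $k=\chi*k$, so $k^{(m)}=\chi'*k^{(m-1)}$. By induction, $|k^{(m)}|\leq R^mk$ with $R:=\int|\chi'(y)|(1+|y|)^4\,\rd y$.
\end{proof}

The second lemma compares $u$ with the value of any system that can imitate an Euler step. It is proved by doubling the variables.

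\begin{lemma}[Comparison]\label{lem:comp}
Let $0\leq j\leq N$, let $w_j,\dots,w_N$ be bounded and universally measurable, and let $l_i,e_i\geq0$ be constants with $w_N\geq g-l_N$. Suppose that for every $j\leq i<N$, $y\in\R^d$ and $a\in\A$ there is a pair $(Y,G)$, with $G$ standard Gaussian, such that
\[
w_i(y)\geq h\,r(t_i,y,a)+\E w_{i+1}(Y)-l_i,\qquad h^{-1}|\E\eta|^2+\E|\eta|^2\leq e_i,
\]
where $\eta:=Y-y-h\,b(t_i,y,a)-\sqrt h\,\sigma(t_i,y,a)G$. Then, for all $x,y$,
\[
u_j(x)-w_j(y)\leq C\Bigl(\ve+|x-y|+\Bigl(\sum_{i=j}^{N-1}e_i\Bigr)^{1/2}\Bigr)+\sum_{i=j}^Nl_i .
\]
\end{lemma}

\begin{proof}
Fix $i,x,y,a,v,S$, and take the pair $(Y,G)$ associated with $(i,y,a)$. Write $p=p(t_i,x,a;v,S)$, $D=x-y$ and $D'=x+hv+\sqrt hSG-Y$. Separating the mean and the variance of $D'$ gives
\[
\E|D'|^2\leq(1+h)|D|^2+\frac2h\bigl|h(v-b(t_i,y,a))-\E\eta\bigr|^2+2h|S-\sigma(t_i,y,a)|^2+2\E|\eta|^2 .
\]
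By Assumption~\ref{ass:data}, with $C_1:=6+10K^2$,
\begin{equation}\label{eq:D}
\E|D'|^2\leq(1+C_1h)|D|^2+C_1(hp+e_i).
\end{equation}
Let $\kappa:=C_1^{-1}e^{-(C_1+1)T}$ and $\kappa_i:=\kappa e^{(C_1+1)(N-i)h}$. Then $C_1\kappa_i\leq1$ and $\kappa_{i+1}(1+C_1h)+\kappa h\leq\kappa_i$. Fix $\theta\geq\ve$. We show by backward induction that
\begin{equation}\label{eq:ind}
u_i(x)-w_i(y)\leq\frac{\kappa_i}\theta|x-y|^2+c_i\qquad\text{for all }x,y,
\end{equation}
where
\[
c_N:=\frac{K^2\theta}{4\kappa}+l_N,\qquad c_i:=c_{i+1}+\frac{hK^2\theta}{4\kappa}+\frac{e_i}\theta+l_i .
\]
The case $i=N$ follows from $K|D|\leq\kappa|D|^2/\theta+K^2\theta/(4\kappa)$. Suppose that \eqref{eq:ind} holds at $i+1$. The expression in braces in \eqref{eq:u}, minus $w_i(y)$, is at most
\[
hK|D|-\frac h\ve\,p+\frac{\kappa_{i+1}}\theta\E|D'|^2+c_{i+1}+l_i .
\]
Insert \eqref{eq:D}. The coefficient of $p$ is at most $h/\theta-h/\ve\leq0$. Bounding $K|D|$ as before and taking the supremum over $(a,v,S)$ proves \eqref{eq:ind} at $i$.

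Thus $u_j(x)-w_j(y)\leq C\theta+\theta^{-1}(|x-y|^2+\sum_ie_i)+\sum_il_i$ for every $\theta\geq\ve$. Choose $\theta=\ve+|x-y|+(\sum_ie_i)^{1/2}$.
\end{proof}

Set $u_j:=u_0$ for $j<0$ and $u_j:=g$ for $j>N$, and define $u(t,x):=u_{\lfloor t/h\rfloor}(x)$ on $\R\times\R^d$.

\begin{lemma}[Properties of the penalized value]\label{lem:u}
For $0\leq j\leq N$ we have $u_j\leq V_h(t_j,\cdot)+C\ve$. Moreover, on $\R\times\R^d$,
\begin{equation}\label{eq:mod}
|u(t,x)-u(t',x')|\leq C\bigl(\ve+|x-x'|+|t-t'|^{1/2}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:comp} with $w_i=V_h(t_i,\cdot)$. Let $X$ start from $y$ at time $t_i$ under the constant action $a$, and take $Y=X_{t_{i+1}}$ and $G=(B_{t_{i+1}}-B_{t_i})/\sqrt h$. On this interval $\E|X_s-y|^2\leq Ch$. Assumption~\ref{ass:data} and It\^o's isometry then give $|\E\eta|\leq Ch^{3/2}$ and $\E|\eta|^2\leq Ch^2$. By \eqref{eq:Vh}, the hypotheses hold with $e_i=Ch^2$ and $l_i=Ch^{3/2}$ for $i<N$, and with $l_N=C\ve$. This proves the first claim.

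Now let $0\leq j\leq m\leq N$, and apply Lemma~\ref{lem:comp} with $w_i=u_{\max(i,m)}$ and $l_N=0$. For $i\geq m$, let $Y$ be the unperturbed Euler step, so that $e_i=l_i=0$. For $i<m$, let $Y=y$, so that $e_i=3K^2h$ and $l_i=Kh$ are admissible. We obtain
\begin{equation}\label{eq:half}
u_j(x)-u_m(y)\leq C\bigl(\ve+|x-y|+(t_m-t_j)^{1/2}\bigr).
\end{equation}
Conversely, let $\bar X$ be the result of $m-j$ unperturbed Euler steps from $x$ under a fixed action. Then $u_j(x)\geq\E u_m(\bar X)-K(t_m-t_j)$ and $\E|\bar X-x|\leq C(t_m-t_j)^{1/2}$. The case $j=m$ of \eqref{eq:half} gives $u_m(\bar X)\geq u_m(y)-C(\ve+|\bar X-y|)$. Hence $u_m(y)-u_j(x)$ obeys the bound in \eqref{eq:half} as well, and \eqref{eq:mod} follows.
\end{proof}

The last two lemmas provide the coupling for Theorem~\ref{thm:chain}. We write $W_2$ for the quadratic Wasserstein distance between the laws of two random vectors. For a positive definite matrix $Q$, let $|x|_Q:=|Q^{-1/2}x|$.

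\begin{lemma}[One replacement]\label{lem:replace}
Let $Z\sim\mathcal N(0,Q)$, $\zeta\sim\mathcal N(0,\Gamma)$ and $\xi$ be independent. Assume that $\Gamma\preceq Q/8$, that $|\xi|_Q\leq1$ a.s., and that $\E[\xi\xi^\top]-\Gamma=H+H^\top$. Then
\[
W_2(\xi+Z,\zeta+Z)\leq C\Bigl(|\E\xi|+|HQ^{-1/2}|+\Theta+\E\bigl[|\xi||\xi|_Q^3\bigr]+(\tr\Gamma)^{1/2}(\tr\Gamma Q^{-1})^{3/2}\Bigr),
\]
where $\Theta:=\min\bigl\{\E[|\xi||\xi|_Q^2],\ \|Q^{-1}\|_{\rm op}\,|\E[\xi^{\otimes3}]|\bigr\}$.
\end{lemma}

\begin{proof}
We use the inequality of Peyre \cite{peyre}: for probability measures $\mu,\nu$ with finite second moments,
\[
W_2(\mu,\nu)\leq2\sup\left\{\int f\,\rd(\mu-\nu):\ f\text{ Lipschitz},\ \int|\nabla f|^2\,\rd\nu\leq1\right\}.
\]
Take $\nu=\mathcal N(0,Q+\Gamma)$ and fix such an $f$. Let $\gamma$ be the density of $Z$. The density of $\nu$ is at least $(9/8)^{-d/2}\gamma$, so $\int|\nabla f|^2\gamma\leq C$.

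Set $F(x):=\E f(x+Z)$. We must bound $\E F(\xi)-\E F(\zeta)$. Differentiate
\[
v_0\cdot\nabla F(x)=\int v_0\cdot\nabla f(z)\,\gamma(z-x)\,\rd z
\]
in the directions $v_1,\dots,v_m$, where $m\leq3$. This multiplies the integrand by a factor of size at most $C(1+|z-x|_Q)^m\prod_{i\geq1}|v_i|_Q$. The Cauchy--Schwarz inequality and the identity $\gamma(z-x)^2/\gamma(z)=e^{|x|_Q^2}\gamma(z-2x)$ give
\begin{equation}\label{eq:DF}
|\nabla^{m+1}F(x)[v_0,\dots,v_m]|\leq Ce^{|x|_Q^2}\,|v_0|\prod_{i=1}^m|v_i|_Q .
\end{equation}
The odd moments of $\zeta$ vanish, so Taylor's formula at zero yields
\[
\E F(\xi)-\E F(\zeta)=\nabla F(0)\cdot\E\xi+H:\nabla^2F(0)+\tfrac16\nabla^3F(0)\bigl[\E[\xi^{\otimes3}]\bigr]+\mathcal R .
\]
By \eqref{eq:DF}, the first and third terms are at most $C|\E\xi|$ and $C\Theta$. For the second, apply \eqref{eq:DF} with $v_0$ the $i$th coordinate vector and $v_1$ the $i$th row of $H$, and sum over $i$. This gives $C|HQ^{-1/2}|$. Finally,
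\[
|\mathcal R|\leq C\E\bigl[|\xi||\xi|_Q^3\bigr]+C\E\bigl[|\zeta||\zeta|_Q^3e^{|\zeta|_Q^2}\bigr].
\]
Since $\Gamma\preceq Q/8$, we have $\E e^{2|\zeta|_Q^2}\leq2^{d/2}$. H\"older's inequality and the equivalence of Gaussian moments bound the last expectation by $C(\tr\Gamma)^{1/2}(\tr\Gamma Q^{-1})^{3/2}$.
\end{proof}

\begin{lemma}[One block]\label{lem:block}
Suppose that Assumption~\ref{ass:chain} holds and that $h=n\tau$ satisfies $3K^2\delta\leq h\leq1$. Let $Y_0=y,Y_1,\dots,Y_n$ be $n$ steps of the MDP from time $t$ under a fixed action $a$. Write $b_0=b(t,y,a)$, $\sigma_0=\sigma(t,y,a)$ and $M_k:=Y_k-y-k\tau b_0$. Then
\[
\max_{k\leq n}\E|Y_k-y|^4\leq Ch^2,\qquad |\E M_n|\leq Ch^{3/2},\qquad W_2(M_n,\sqrt h\,\sigma_0G)\leq C\bigl(h+\delta\log(1/\delta)\bigr).
\]
Under \eqref{eq:third}, the last bound improves to $Ch$.
\end{lemma}

\begin{proof}
\emph{Step 1: conditional moments.} The process $Y_k-y$ is the sum of a drift bounded by $Ch$ and a martingale. The martingale has increments bounded by $C\delta$ and predictable variation at most $Ch$. The first claim follows from the Burkholder--Rosenthal inequality. Thus $\varrho_k:=|Y_k-y|+\sqrt h$ satisfies $\E\varrho_k^4\leq Ch^2$.

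Let $\xi_k:=M_{k+1}-M_k$, and let $\E_k$ denote expectation given $Y_0,\dots,Y_k$. We have $|\xi_k|\leq2K^2\delta\leq h$. Set $E_k:=\sigma(t+k\tau,Y_k,a)-\sigma_0$, a symmetric matrix with $|E_k|\leq K\varrho_k$. Since $\delta\leq\varrho_k^2$ and $\tau\leq K\delta^2$, Assumption~\ref{ass:chain} gives
\begin{equation}\label{eq:cond}
|\E_k\xi_k|\leq C\tau\varrho_k,\qquad
\E_k[\xi_k\xi_k^\top]=\tau\bigl(\sigma_0^2+E_k\sigma_0+\sigma_0E_k+R_k\bigr),\qquad |R_k|\leq C\varrho_k^2,
\end{equation}
with $R_k$ symmetric. The first estimate proves the second claim.

Use orthonormal coordinates in which $\sigma_0^2$ is diagonal, with entries $\lambda_i$. Then $\lambda_i\leq K^2$ and $\tau\lambda_i\leq K^3\delta^2\leq h^2/8$. By \eqref{eq:cond},
\begin{equation}\label{eq:coord}
\E_k[(\xi_k)_i^2]\leq2\tau\lambda_i+C\tau\varrho_k^2 .
\end{equation}

\emph{Step 2: interpolation.} Let $Z_k\sim\mathcal N(0,Q_k)$ be independent of the chain, where $Q_k:=h^2I+(n-k)\tau\sigma_0^2$. By the triangle inequality,
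\[
W_2(M_n,\sqrt h\,\sigma_0G)\leq2\sqrt d\,h+\sum_{k=0}^{n-1}W_2(M_{k+1}+Z_{k+1},\,M_k+Z_k).
\]
Conditionally on $Y_0,\dots,Y_k$, apply Lemma~\ref{lem:replace} with
\[
\xi=\xi_k,\qquad Q=Q_{k+1},\qquad \Gamma=\tau\sigma_0^2,\qquad H=\tau\bigl(E_k\sigma_0+\tfrac12R_k\bigr).
\]
Its hypotheses hold by Step 1, and $\zeta+Z_{k+1}$ has the law of $Z_k$. Since $W_2^2$ is jointly convex, the $k$th summand is at most the $L^2$ norm of the resulting conditional bound. It remains to sum these norms. Write $m=n-k-1$, and let $q_{i,m}:=h^2+m\tau\lambda_i$ be the eigenvalues of $Q$.

\emph{Step 3: first and second moments.} The terms $|\E_k\xi_k|$ contribute at most $Ch^{3/2}$. Since $\lambda_i/q_{i,m}\leq1/((m+1)\tau)$ and $Q\succeq h^2I$,
\[
|HQ^{-1/2}|\leq C\left(\varrho_k\sqrt{\frac\tau{m+1}}+\frac{\tau\varrho_k^2}h\right).
\]
The $L^2$ norms of these terms add up to at most $C(\sqrt h\sqrt{n\tau}+n\tau)\leq Ch$.

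\emph{Step 4: higher moments.} For $s\in\{2,3\}$, the bound $|\xi_k|\leq C\delta$ and \eqref{eq:coord} give
\begin{equation}\label{eq:high}
\E_k\bigl[|\xi_k||\xi_k|_Q^s\bigr]\leq C\delta^{s-1}\sum_i\frac{\E_k[(\xi_k)_i^2]}{q_{i,m}^{s/2}}
\leq C\delta^{s-1}\left(\sum_i\frac{\tau\lambda_i}{q_{i,m}^{s/2}}+\frac{\tau\varrho_k^2}{h^s}\right).
\end{equation}
Because $\tau\lambda_i\leq C\delta^2$, the Gaussian term $(\tr\Gamma)^{1/2}(\tr\Gamma Q^{-1})^{3/2}$ also obeys the final bound in \eqref{eq:high} with $s=3$. Comparison with integrals gives
\[
\sum_{m=0}^{n-1}\frac{\tau\lambda_i}{q_{i,m}}\leq1+\log\left(1+\frac{K^2}h\right),\qquad
\sum_{m=0}^{n-1}\frac{\tau\lambda_i}{q_{i,m}^{3/2}}\leq\frac3h .
\]
Hence the terms with $s=3$ contribute at most $C\delta^2/h\leq Ch$. The terms $\Theta$, estimated with $s=2$, contribute at most $C\delta\log(1/\delta)$.

Finally, suppose that \eqref{eq:third} holds. Subtracting $\tau b_0$ from an increment changes its third moment by $O(\tau^2)$, so $|\E_k[\xi_k^{\otimes3}]|\leq C\tau\delta^2$. Then $\Theta\leq C\tau\delta^2/h^2$, and these terms contribute only $C\delta^2/h\leq Ch$.
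\end{proof}

\subsection{Proof of the main results}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:absorb}}]
Write $\G=\G_{v,S}$ and $P=P_{v,S}$. By \eqref{eq:k}, for every $i\geq0$ and every multi-index $\alpha$,
\begin{equation}\label{eq:DPhi}
|\partial_t^i\partial_x^\alpha\Phi|\leq\left(\frac R{\Lambda^2h}\right)^i\left(\frac R{\Lambda\sqrt h}\right)^{|\alpha|}\Phi .
\end{equation}
We have $\sum_i|v_i|\leq2K\sqrt d$ and $\sum_{i,j}|(SS^\top)_{ij}|\leq4K^2d$. Expanding $(h\G)^m$ into monomials and using $h\leq1$, we obtain
\begin{equation}\label{eq:power}
|(h\G)^m\Phi|\leq\left(\frac R{\Lambda^2}+\frac{2K\sqrt d\,R}\Lambda+\frac{2K^2dR^2}{\Lambda^2}\right)^m\Phi\leq2^{-m}\Phi
\end{equation}
for all $m$, once $\Lambda$ is large enough.

Write $\Psi(z):=z/(e^z-1)=\sum_{m\geq0}\beta_mz^m$ for $|z|<2\pi$. Here $\beta_0=1$, $\beta_1=-\frac12$, and the standard bound on Bernoulli numbers gives $|\beta_m|\leq4(2\pi)^{-m}\leq2^{-m}$ for $m\geq2$. Define
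\[
\Phi_{v,S}:=\sum_{m\geq0}\beta_m(h\G)^m\Phi .
\]
By \eqref{eq:power}, the series converges pointwise and in $L^1$, and $|\Phi_{v,S}-\Phi|\leq\sum_{m\geq1}4^{-m}\Phi=\Phi/3$. The terms with $m\geq1$ integrate to zero. Thus $\Phi_{v,S}$ is a probability density bounded by $\frac43\Phi$.

Let $z(\omega)$ be the Fourier symbol of $h\G$. The symbol of $P$ is $e^{z(\omega)}$. By \eqref{eq:power}, $|z|^m|\hat\Phi|\leq2^{-m}$ for all $m$, so $|z|\leq\frac12$ wherever $\hat\Phi\neq0$. Consequently $(P-I)\Phi_{v,S}$ has Fourier transform $(e^z-1)\Psi(z)\hat\Phi=z\hat\Phi$. This means that $(P-I)\Phi_{v,S}=h\G\Phi$. Since $P$ is itself a convolution, convolving with $f$ gives \eqref{eq:absorb}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:U}}]
\emph{Step 1: smoothing.} Let $F:=\Phi*u$. Fix $(t,x)\in[0,T]\times\R^d$ and set $\varrho(t',x'):=\ve+|x-x'|+|t-t'|^{1/2}$. Since $k$ has a finite second moment,
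\begin{equation}\label{eq:mom}
\int\Phi(t-t',x-x')\,\varrho(t',x')^2\,\rd t'\rd x'\leq C\ve^2 .
\end{equation}
Together with \eqref{eq:mod}, this gives $|F-u|\leq C\ve$. The derivatives of $\Phi$ integrate to zero, so we may subtract $u(t,x)$ from $u$ when computing derivatives of $F$ at $(t,x)$. Then \eqref{eq:DPhi}, \eqref{eq:mod} and \eqref{eq:mom} show that $F$ satisfies (iii).

\emph{Step 2: the discrete inequality.} Fix $a\in\A$ and $|v|,|S|\leq2K$. Write $r=r(t,x,a)$, $p=p(t,x,a;v,S)$ and $P=P_{v,S}$. If $t'\in[t_j,t_{j+1})$ with $0\leq j<N$, then \eqref{eq:u} and Assumption~\ref{ass:data} give
\[
\frac{(Pu-u)(t',x')}h\leq-r(t_j,x',a)+\frac{p(t_j,x',a;v,S)}\ve\leq-r+K\varrho+\frac{2p+4K^2\varrho^2}\ve .
\]
For every other $t'$, the left-hand side is at most $C/\ve$ by \eqref{eq:mod}. Since $\varrho\geq\ve$, it follows that on all of $\R\times\R^d$,
\begin{equation}\label{eq:disc}
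r+\frac{(Pu-u)(t',x')}h\leq\frac{2p}\ve+\frac{C\varrho^2}\ve+\frac C\ve\,\mathbf 1_{\{t'\notin[0,t_N)\}} .
\end{equation}

\emph{Step 3: passage to the generator.} Integrate \eqref{eq:disc} against the probability density $\Phi_{v,S}(t-t',x-x')$ and apply Lemma~\ref{lem:absorb}. We use $\Phi_{v,S}\leq\frac43\Phi$, the moment bound \eqref{eq:mom}, the tail bound in \eqref{eq:k}, and $t_N>T-h$. For some constant $C_2$, this gives
\[
r+\G_{v,S}F(t,x)\leq\frac{2p}\ve+\mathcal E(t),\qquad
\mathcal E(t):=C_2\left[\ve+\frac1\ve\Bigl(1+\frac th\Bigr)^{-3}+\frac1\ve\Bigl(1+\frac{T-t}h\Bigr)^{-3}\right].
\]
On $[0,T]$ we have $\mathcal E\leq C\ve^{-1}$ and $|\mathcal E'|\leq C\ve^{-3}$, and $\int_0^T\mathcal E\leq C_2(T+1)\ve$. Define
\[
U(t,x):=F(t,x)+\int_t^T\mathcal E(s)\,\rd s+\sup_{[0,T]\times\R^d}|F-u| .
\]
Then (i) and (iii) hold. Property (ii) follows from $|F-u|\leq C\ve$ and $u(T,\cdot)=g$.
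\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hold}}]
By Lemma~\ref{lem:pd}, Proposition~\ref{prop:U} and Lemma~\ref{lem:u},
\begin{equation}\label{eq:chain}
V_h(t_j,\cdot)\leq V(t_j,\cdot)\leq U(t_j,\cdot)\leq u_j+C\ve\leq V_h(t_j,\cdot)+C\ve .
\end{equation}
Since $\ve=\sqrt h$, this is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:chain}}]
Both values are bounded by $K(1+T)$. We may therefore assume that $\delta$ is smaller than any given constant depending on $d$, $K$ and $T$.

\emph{Step 1: upper bound on $V^\delta$.} Apply Proposition~\ref{prop:U} with $h=\delta$, so that $\ve=\sqrt\delta$ and $\tau\leq K\ve^4$. Let $\bar U(t,\cdot):=\phi*U(t,\cdot)$, which also satisfies (iii). Fix a decision time $t$, a state $y$ and an action $a$, with increment $\xi$. We have $|\E\xi|+\E|\xi|^2\leq C\tau$. Thus, for $0\leq s\leq\tau$, Taylor's formula and (iii) give
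\[
|\E\,\partial_t\bar U(t+s,y+\xi)-\partial_t\bar U(t,y)|\leq C\bigl(\tau\ve^{-3}+|\E\xi|\,\ve^{-2}+\E|\xi|^2\,\ve^{-3}\bigr)\leq C\ve .
\]
We integrate this over $s$ and expand $\bar U(t,y+\xi)$ with an integral remainder:
\[
\frac{\E\bar U(t+\tau,y+\xi)-\bar U(t,y)}\tau\leq C\ve+\partial_t\bar U(t,y)+\hat b\cdot\nabla\bar U(t,y)+\frac1\tau\E\int_0^1(1-s)\,\xi\xi^\top:\nabla^2\bar U(t,y+s\xi)\,\rd s .
\]
Now move the shift $s\xi$ onto the kernel. Define
\[
\omega(z,\xi):=2\int_0^1(1-s)\frac{\phi(y+s\xi-z)}{\phi(y-z)}\,\rd s,\qquad
S(z):=\bigl(\tau^{-1}\E[\omega(z,\xi)\,\xi\xi^\top]\bigr)^{1/2}.
\]
By Fubini's theorem, the preceding inequality becomes
\begin{equation}\label{eq:step}
\frac{\E\bar U(t+\tau,y+\xi)-\bar U(t,y)}\tau\leq C\ve+\int\phi(y-z)\,[\G_{\hat b,S(z)}U](t,z)\,\rd z .
\end{equation}
Since $|\nabla\log\phi|\leq C/\ve$ and $|\xi|\leq K\ve^2$, we have $|\log\omega|\leq C\ve$. The two inequalities in \eqref{eq:sqrt} then give
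\[
|S(z)-\hat\Sigma^{1/2}|^2\leq\frac2\tau\E\bigl[(\sqrt\omega-1)^2|\xi|^2\bigr]\leq C\ve^2,\qquad
|\hat\Sigma^{1/2}-\sigma(t,y,a)|^2\leq C\ve^2 .
\]
Hence $|\hat b|,|S(z)|\leq2K$ for small $\delta$, and $p(t,z,a;\hat b,S(z))\leq C(\ve^2+|y-z|^2)$. Apply Proposition~\ref{prop:U}(i) inside \eqref{eq:step}. Since $r$ is Lipschitz and $\int|z|^2\phi(z)\,\rd z\leq C\ve^2$, we obtain
\[
\tau r(t,y,a)+\E\bar U(t+\tau,y+\xi)-\bar U(t,y)\leq C\tau\ve .
\]
Moreover, $\bar U(T,\cdot)\geq g-C\ve$. Backward induction in the Bellman recursion, the bound $|\nabla U|\leq C$, and \eqref{eq:chain} yield
\[
V^\delta(0,\cdot)\leq\bar U(0,\cdot)+C\ve\leq U(0,\cdot)+C\ve\leq V(0,\cdot)+C\sqrt\delta .
\]

\emph{Step 2: lower bound on $V^\delta$.} Let $L:=1$ if \eqref{eq:third} holds, and $L:=\log(1/\delta)\geq1$ otherwise. Let $n$ be the least integer with $n\tau\geq3K^2\delta L$, and now set $h:=n\tau$. Then $h\leq4K^2\delta L\leq1$ for small $\delta$. Let $u$ be defined by \eqref{eq:u} with this $h$, and put $w_i:=V^\delta(t_i,\cdot)$.

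Fix $i<N$, $y$ and $a$, and hold the action $a$ for $n$ steps from $(t_i,y)$. The Bellman recursion, Assumption~\ref{ass:data} and the moment bound in Lemma~\ref{lem:block} give
\[
w_i(y)\geq\E\left[\tau\sum_{k=0}^{n-1}r(t_i+k\tau,Y_k,a)+w_{i+1}(Y_n)\right]\geq h\,r(t_i,y,a)+\E w_{i+1}(Y_n)-Ch^{3/2}.
\]
The same moment bound on the final incomplete block gives $w_N\geq g-C\sqrt h$.

Take an optimal coupling of $M_n$ and $\sqrt h\,\sigma_0G$ in Lemma~\ref{lem:block}, and draw $G$ from its conditional law given $\sigma_0G$. Since $\delta L\leq h$, the error $\eta=M_n-\sqrt h\,\sigma_0G$ satisfies $|\E\eta|\leq Ch^{3/2}$ and $\E|\eta|^2\leq Ch^2$. Lemma~\ref{lem:comp} therefore applies with $e_i=Ch^2$ and $l_i=Ch^{3/2}$ for $i<N$, and with $l_N=C\sqrt h$. Combining it with \eqref{eq:chain}, we conclude that
\[
V(0,\cdot)\leq u_0+C\sqrt h\leq V^\delta(0,\cdot)+C\sqrt h\leq V^\delta(0,\cdot)+C\sqrt{\delta L}.\qedhere
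\]
\end{proof}

\end{document}
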